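# Universal Coding over Hereditary Classes of Ordered Structures

Claude

*Autonomous unpublished manuscript*

**Abstract—** Suppose that the letters of an infinite alphabet are finite objects, such as words, permutations or ordered graphs, and that a part is never less probable than the whole. We treat every hereditary class of linearly ordered structures with finitely many relations. It is shown that the stationary sources of this kind with finite one-letter entropy can be compressed universally if and only if the class grows at most exponentially. More precisely, the best asymptotic ratio of code length to entropy exceeds 1 by the logarithm of the growth rate, up to factors depending only on the arity. The minimax redundancy for structures with at most $n$ points is also determined, within an additive constant for polynomial growth and within a constant factor otherwise. The converse rests on a covering inequality for the distinct substructures of a finite structure.

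**Index terms—** Universal code, order model, infinite alphabet, hereditary class, pattern avoidance.

## I. INTRODUCTION

Let $\Lambda$ be a countable partially ordered set whose left sections $a^\downarrow=\{b\mid b\le a\}$ are finite, and put $N(a)=|a^\downarrow|$. The *order model* $\mathcal P(\Lambda)$ consists of the distributions $P$ with $P(a)\ge P(b)$ whenever $a<b$. It contains the uniform distribution $U_a$ on each $a^\downarrow$.

A *code* is a function $\kappa:\Lambda\to[0,\infty]$ with $\sum_a e^{-\kappa(a)}\le1$. Its mean length is $\langle\kappa,P\rangle$ and its redundancy is $D(P\|\kappa)=\langle\kappa,P\rangle-H(P)$. For finite $\Lambda$ the minimax redundancy is
$$R_{\min}(\Lambda)=\inf_\kappa\ \sup_{P\in\mathcal P(\Lambda)}D(P\|\kappa).$$

For infinite $\Lambda$ one must first ask whether the order makes compression possible at all. The *expansion factor* $\rho(\Lambda)\in[1,\infty]$ is the infimum of the $s\ge1$ for which some code $\kappa$ and some constant $C$ satisfy
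$$\langle\kappa,P\rangle\le sH(P)+C\qquad\text{for all }P\in\mathcal P(\Lambda).\tag{1}$$
We call $\Lambda$ *compressible* if there are codes $\kappa_t$ on $\Lambda^t$ such that $t^{-1}E\,\kappa_t(X_1,\dots,X_t)$ tends to the entropy rate, for every stationary source whose marginal lies in $\mathcal P(\Lambda)$ and has finite entropy.

Our alphabets are the following. Fix an integer $r\ge2$, the *arity*, and a finite set of colours. An *ordered structure* $a$ on $n\ge0$ points assigns a colour $\chi(e)$ to each nonempty $e\subseteq[n]=\{1,\dots,n\}$ with $|e|\le r$. Any finite list of relations on a linearly ordered set can be written in this way. For a word one colours the points. For a permutation one colours each pair according to whether it is an inversion.

For $S\subseteq[n]$, let $a[S]$ be the structure induced on $S$, with its points renumbered in increasing order. We write $b\le a$ if $b=a[S]$ for some $S$, and call such an $S$ a *copy* of $b$. Thus $N(a)$ counts the *distinct* substructures of $a$, and $N(a)\le2^n$.

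A *class* will mean an infinite set $\Lambda$ of ordered structures which is closed under taking substructures. Let $\Lambda_n$ and $\Lambda_{\le n}$ be its members with $n$ and with at most $n$ points. Its *growth rate* is
$$\gamma=\limsup_n|\Lambda_n|^{1/n}\in[1,\infty].$$
The main results are Theorems 7.1 and 7.2. The first evaluates $R_{\min}(\Lambda_{\le n})$. The second says that every class satisfies
$$c_r\ln\gamma\ \le\ \rho(\Lambda)-1\ \le\ C_r\ln\gamma,$$
with positive constants depending only on $r$, and is compressible exactly when $\gamma<\infty$. Table I gives some instances.

| Class | $\rho$ | $R_{\min}(\Lambda_{\le n})$ |
|---|---|---|
| Nondecreasing words over $d$ letters | $1$ | $d\ln\ln n+O(1)$ |
| All words over $q\ge2$ letters | $1+\Theta(\ln q)$ | $\Theta(n\ln q)$ |
| Permutations avoiding a fixed pattern of length $\ge3$ | in $(1,\infty)$ | $\Theta(n)$ |
| All permutations | $\infty$ | $\Theta(n\ln n)$ |
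| All ordered graphs | $\infty$ | $\Theta(n^2)$ |

*Table I. Some order models. Words are ordered by the subsequence relation.*

Ryabko [2] determined $R_{\min}$ for finite chains. Petersen and Topsøe [1], whose paper is our starting point, formulated the problem for arbitrary ordered sets and solved it for finite co-trees. They singled out other orders, and sequences of observations, as the places where exact methods are likely to fail.

For the infinite chain, Elias [3] proved that $\rho=1$. The optimal non-asymptotic factor for that chain has recently been determined by Yan, Han and Zheng [4]. Without restrictions on the source, an infinite alphabet admits no universal code [5], [6]. Kieffer [5] gave an abstract criterion for when a model does admit one, and Section II specializes it to order models. The work lies in deciding the criterion, and we know of no earlier classification for the orders considered here.

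Several tools are borrowed from combinatorics. Decompositions into blocks, and the jump from polynomial to exponential growth, are known from the work of Kaiser and Klazar [10], Balogh, Bollobás and Morris [11], and Oudrar and Pouzet [12]. The Ramsey argument in Section VI is of a kind customary in that literature. Section V is a weighted development of the linear algebra associated with the theorems of Livingstone and Wagner [13] and Pouzet [14], using raising and lowering operators as in [15].

## II. GENERAL ORDERED SETS

Every $P\in\mathcal P(\Lambda)$ satisfies
$$P(a)\le1/N(a),\qquad\text{hence}\qquad\langle\ln N,P\rangle\le H(P).\tag{2}$$
For the chain this is Wyner's inequality [7]. Put
$$\theta(\Lambda)=\inf\Big\{s\ge1\ \Big|\ \sum_aN(a)^{-s}<\infty\Big\}.$$
By a co-tree we mean an ordered set in which the elements above any given element form a chain.

**Proposition 2.1:** We have $\rho\le\theta$, with equality for co-trees.

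*Proof:* If $Z=\sum_aN(a)^{-s}$ is finite, then $\kappa=s\ln N+\ln Z$ is a code, and it satisfies (1) by (2).

Suppose that (1) holds on a co-tree, and let $A_k=\{a\mid k\le N(a)<2k\}$. Incomparable elements have disjoint left sections, so no member of $A_k$ lies above two incomparable members. Hence $A_k$ is a union of mutually incomparable chains, each with at most $k$ members.

Choose one member $a$ from each of $M$ such chains. The average of their $U_a$ has entropy at least $\ln(Mk)$, so one of them has $\langle\kappa,U_a\rangle\ge\ln(Mk)$. By (1), $Mk\le e^C(2k)^s$. Thus $|A_k|\le e^C(2k)^s$, and summation over $k=1,2,4,\dots$ gives $\theta\le s$. ∎

**Proposition 2.2:** If $\rho<\infty$, then $\Lambda$ is compressible. If $\rho=\infty$, it is not, even when only memoryless sources are admitted.

*Proof:* Let $\kappa$ be any code. We construct block codes which attain the entropy rate of every stationary source whose marginal $P$ has $\langle\kappa,P\rangle<\infty$. This proves the first claim.

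On a finite alphabet there are codes attaining the entropy rate of every stationary source; one mixes universal codes for Markov chains of all orders [9]. Given a finite $A\subseteq\Lambda$, replace all letters outside $A$ by one escape symbol, apply such a code, and append the $\kappa$-codewords of the replaced letters. The replacement does not increase the entropy rate. The limiting excess per letter is therefore at most $\sum_{a\notin A}P(a)\kappa(a)$. Mixing these codes, with weights $2^{-j}$, over finite sets $A_j$ increasing to $\Lambda$ removes the excess.

Conversely, suppose that codes $\kappa_t$ work for all memoryless sources of finite entropy in the model. Let $Q_t$ be the first marginal of $e^{-\kappa_t}$ and define $e^{-\kappa}=\sum_t2^{-t}Q_t$. Then $\kappa(x_1)\le t\ln2+\kappa_t(x_1,\dots,x_t)$. So $\langle\kappa,P\rangle<\infty$ for every $P\in\mathcal P(\Lambda)$ of finite entropy.

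If $\rho=\infty$, there are $P_j\in\mathcal P(\Lambda)$ of finite entropy with $\langle\kappa,P_j\rangle\ge2^j(1+H(P_j))$. Mix them with weights $\alpha_j$ proportional to $2^{-j}/(1+H(P_j))$. The mixture lies in the model and has entropy at most $H(\alpha)+\sum\alpha_jH(P_j)<\infty$. Its mean code length is infinite, a contradiction. ∎

## III. BLOCKS AND THE CONSTRUCTION OF A CODE

From now on $\Lambda$ is a class. Let $a$ be a structure on $[n]$. A *witness* for the pair $\{u,u+1\}$ is a set $z$ of at most $r-1$ other points with
$$\chi(z\cup\{u\})\ne\chi(z\cup\{u+1\}).$$
If there is no witness, $u$ and $u+1$ are *twins*. The *blocks* of $a$ are the maximal intervals in which consecutive points are twins. Let their lengths be $l_1,\dots,l_m$, from left to right. A set $S$ is *ample* if it has at least $\min\{l_i,r\}$ points in the $i$th block, for every $i$.

**Lemma 3.1:**

(i) The structure $a[S]$ depends only on the numbers of points which $S$ has in the blocks. The same is true of the colour $\chi(e)$.

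(ii) Points of $S$ from one block of $a$ lie in one block of $a[S]$. If $S$ is ample, points from different blocks of $a$ lie in different blocks of $a[S]$.

(iii) If $S$ is ample, then $a[S]$ and $(l_1,\dots,l_m)$ determine $a$.

*Proof:* (i) If $S$ contains exactly one of two twins, exchanging it for the other does not change $a[S]$. Such exchanges move the points of $S$ to the left ends of their blocks. Also, $\chi(e)$ can be read from $a[e]$.

(ii) The first claim follows from (i). Let $z$ be a witness at the boundary $\{u,u+1\}$ between two blocks. Let $u'$ be the last point of $S$ in the left block and $u''$ the first point of $S$ in the right block. Both $z\cup\{u\}$ and $z\cup\{u+1\}$ have at most $\min\{l_i,r\}$ points in block $i$. So some $z'\subseteq S\setminus\{u',u''\}$ has the same block counts as $z$. By (i), it is a witness for $u',u''$ in $a[S]$.

(iii) By (ii), the blocks of $a[S]$ correspond to those of $a$. Every set of at most $r$ points has the same block counts as some subset of $S$, so (i) supplies its colour. ∎

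**Lemma 3.2:** Every ordered structure satisfies
$$N(a)\ge\prod_{i=1}^m\max\{1,l_i/r\}\qquad\text{and}\qquad m\le1+(4r-2)\log_2N(a).$$

*Proof:* By Lemma 3.1(ii), ample sets with different block counts give different structures. A block with $l_i\ge r$ allows $l_i-r+1\ge l_i/r$ counts. This proves the first inequality.

Taking every other block boundary gives $\lfloor m/2\rfloor$ disjoint pairs. Fix a witness for each, and join two pairs if the witness of one meets the other. A witness meets at most $r-1$ pairs, so every subgraph of this graph has a vertex of degree at most $2r-2$. Hence there is an independent set of $t\ge(m-1)/(4r-2)$ pairs.

Delete one point from each of these pairs. The positions of the $t$ survivors and of their witnesses in the resulting structure do not depend on the choices. The colour of a witness together with its survivor reveals the choice. So $N(a)\ge2^t$. ∎

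We encode $a$ by its block lengths together with the structure obtained by cutting each block down to at most $r$ points. That structure has $k=\sum_i\min\{l_i,r\}\le rm$ points. Put
$$\kappa(a)=\ln\Big(2\,|\Lambda_k|\prod_{i=1}^m2l_i(l_i+1)\Big).\tag{3}$$
By Lemma 3.1(iii), at most $|\Lambda_k|$ members of $\Lambda$ have the given block lengths. Since $\sum_{l\ge1}1/(l(l+1))=1$ and $\sum_{m\ge0}2^{-m-1}=1$, this is a code.

**Proposition 3.1:** If $\gamma<\infty$, then $\theta\le2+(4r-2)\log_2(4r^2\gamma^r)$.

*Proof:* Let $g>\gamma$, and choose $A$ with $|\Lambda_k|\le Ag^k$ for all $k$. Using $2l(l+1)\le4l^2$ and both parts of Lemma 3.2, we get
$$e^{\kappa(a)}\le2A\,(4r^2g^r)^mN(a)^2\le A'N(a)^s,\qquad s=2+(4r-2)\log_2(4r^2g^r),$$
with $A'$ independent of $a$. Kraft's inequality gives $\sum_aN(a)^{-s}\le A'$. ∎

Call $\Lambda$ *thin* if its members have at most $B$ blocks, for some $B$. In that case, let $d$ be the largest integer such that, for every $L$, some member has $d$ blocks of length at least $L$. As $\Lambda$ is infinite, $1\le d\le B$.

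**Proposition 3.2:** A thin class has $\theta=1$, $|\Lambda_{\le n}|=\Theta(n^d)$ and $R_{\min}(\Lambda_{\le n})\le d\ln\ln n+O(1)$.

*Proof:* At most $|\Lambda_{\le rB}|$ members share one vector of block lengths. By the choice of $d$, there is an $L_0$ such that at most $d$ entries of any such vector exceed $L_0$. Thus $|\Lambda_{\le n}|=O(n^d)$. Lemma 3.2 gives $N(a)\ge r^{-B}\prod l_i$, whence
$$\sum_{a\in\Lambda}N(a)^{-s}<\infty\quad(s>1),\qquad Z_n:=\sum_{a\in\Lambda_{\le n}}\frac1{N(a)}=O\big((\ln n)^d\big).$$
By (2), Shtarkov's code $\ln N+\ln Z_n$ on $\Lambda_{\le n}$ (cf. [8]) has redundancy at most $\ln Z_n$.

Finally, take a member with $d$ blocks of length at least $n$. Cut its other blocks down to at most $r$ points, and give the $d$ long blocks any lengths between $r$ and $(n-rB)/d$. By Lemma 3.1(ii), this produces $\Omega(n^d)$ different members of $\Lambda_{\le n}$. ∎

## IV. IDEAS BEHIND THE CONVERSE

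All our lower bounds use only the distributions $U_a$. We therefore put
$$R_n^\circ=\inf_\kappa\ \max_{a\in\Lambda_{\le n}}D(U_a\|\kappa),$$
and note that
$$R_n^\circ\le R_{\min}(\Lambda_{\le n})\le\ln|\Lambda_{\le n}|.\tag{4}$$

The proof for co-trees used disjoint left sections. In a class the left sections overlap heavily, and we have to show that a sample from $U_a$ nevertheless says much about $a$.

If $S$ is a uniformly random subset of $[n]$, it contains each coloured set with probability at least $2^{-r}$. By Shearer's inequality [16], the colours inside $S$ then carry a fixed fraction of the entropy of a random structure. But the law of $a[S]$ is not in the order model: for $n\ge2$ it can give the empty structure less probability than a single point. Under $U_a$, each substructure is counted once, however many copies it has. Conceivably this could shift nearly all the mass to substructures which miss the informative sets. Section V excludes that possibility.

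The resulting bound has an error of order $n$, so it is useful only for large $\gamma$. Section VI supplies a second bound for slow growth. There the information is carried by the orders of magnitude of the lengths of long blocks.

## V. THE COVERING THEOREM

Fix a structure $a$ on $[n]$. For a function $f$ on the subsets of $[n]$, put $\partial_vf(S)=f(S\cup\{v\})-f(S\setminus\{v\})$. We call $f$ *supermodular* if every $\partial_vf(S)$ is nondecreasing in $S$.

**Lemma 5.1 (trace inequality):** Let $f$ be supermodular. Draw $b$ from $U_a$, and then draw a copy $S$ of $b$ with probability proportional to $e^{f(S)}$. Then
$$E\sum_{v\notin S}e^{\partial_vf(S)}\le E\sum_{v\in S}e^{\partial_vf(S)}.$$

*Proof:* Put $\psi=e^{f/2}$. Work in the Euclidean space with orthonormal basis $(\delta_S)_{S\subseteq[n]}$, and define
$$T\delta_S=\sum_{v\notin S}\frac{\psi(S\cup\{v\})}{\psi(S)}\,\delta_{S\cup\{v\}},\qquad x_b=\sum_{a[S]=b}\psi(S)\,\delta_S.$$
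The coefficient of $\delta_S$ in $Tx_b$ is $\psi(S)$ times the number of points of $a[S]$ whose deletion gives $b$. This number depends only on $a[S]$. Hence $T$ maps the span of the $x_b$ into itself.

The vectors $\varphi_b=x_b/\|x_b\|$, $b\le a$, form an orthonormal basis of that span. By Bessel's inequality,
$$\sum_b\|T\varphi_b\|^2=\sum_{b,c}\langle T\varphi_b,\varphi_c\rangle^2\le\sum_c\|T^*\varphi_c\|^2.$$
So the matrix $W=T^*T-TT^*$ satisfies $\sum_b\langle W\varphi_b,\varphi_b\rangle\le0$.

An off-diagonal entry of $W$ vanishes unless its indices have the form $A=S\cup\{u\}$ and $A'=S\cup\{v\}$, with distinct $u,v\notin S$. In that case it equals
$$\frac{\psi(S\cup\{u,v\})^2}{\psi(A)\psi(A')}-\frac{\psi(A)\psi(A')}{\psi(S)^2},$$
which is nonnegative by supermodularity. The $\varphi_b$ have nonnegative coordinates, so we may drop the off-diagonal terms:
$$\sum_b\sum_S\varphi_b(S)^2\,W_{SS}\le0.$$
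Now $\varphi_b(S)^2$ is the conditional probability of $S$ given $b$, and
$$W_{SS}=\sum_{v\notin S}e^{\partial_vf(S)}-\sum_{v\in S}e^{\partial_vf(S)}.$$
Division by $N(a)$ finishes the proof. ∎

For $f=0$ the lemma says that the distinct substructures have mean size at least $n/2$, which also follows from Pouzet's theorem [14]. The freedom to choose $f$ takes us from single points to sets of points.

**Theorem 5.1:** There is a constant $\beta_r\in(0,1]$, depending only on $r$, with the following property. Let weights $w(e)\ge0$ be given on the nonempty subsets of $[n]$ with at most $r$ points, and put $w[S]=\sum_{e\subseteq S}w(e)$. Then
$$\frac1{N(a)}\sum_{b\le a}\ \max_{S:\,a[S]=b}w[S]\ \ge\ \beta_r\sum_ew(e).$$

*Proof:* At the cost of a factor $r$, we keep only the sets of one size $k\le r$. By homogeneity and continuity, we may assume that all $k$-sets have positive weight and that the weights sum to 1.

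Put $\omega_v=\sum_{e\ni v}w(e)$, so that $\sum_v\omega_v=k$. List the points by nondecreasing $\omega_v$. For a $k$-set $e$, let $e(j)$ be its $j$th point in this list, and let $e_j=\{e(1),\dots,e(j)\}$, with $e_0=\emptyset$. Define constants by
$$A_0=1,\qquad\lambda_{j+1}=kA_j\ln\big(3(A_j+k)\big),\qquad A_{j+1}=A_j\exp(\lambda_{j+1}).$$
We apply Lemma 5.1 to the supermodular function
$$f(S)=\sum_{v\in S}\ln\omega_v+\sum_{j=1}^k\lambda_jf_j(S),\qquad f_j(S)=\sum_{e:\,e_j\subseteq S}\frac{w(e)}{\omega_{e(j)}}.$$
For the resulting random copy $S$, put $q_j=\sum_ew(e)\Pr(e_j\subseteq S)$. Then $q_0=1$ and $q_k=E\,w[S]$. It suffices to prove $q_k\ge1/A_k$.

Draw a point $v$, independently of $S$, with probability $\omega_v/k$. Put
$$\xi_j=\partial_vf_j(S)=\sum_{e:\ v\in e_j,\ e_j\setminus\{v\}\subseteq S}\frac{w(e)}{\omega_{e(j)}},\qquad G=\exp\Big(\sum_{j=1}^k\lambda_j\xi_j\Big).$$
Since $\exp(\partial_vf(S))=\omega_vG$, Lemma 5.1 gives
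$$E\,G\le2\,E\big[G\,\mathbf 1_{v\in S}\big].\tag{5}$$
We also have
$$0\le\xi_j\le1,\qquad E\big[\xi_j\mathbf 1_{v\in S}\big]\le q_j,\qquad E\,\xi_j\ge q_{j-1}/k.\tag{6}$$
The first two bounds hold because $\omega_v\le\omega_{e(j)}$ for each of the $j\le k$ points $v\in e_j$. The third follows by keeping only the terms with $v=e(j)$.

Let $j$ be the largest index in $\{0,\dots,k\}$ with $q_j\ge1/A_j$, and suppose $j<k$. By convexity, $\exp(\lambda_i\xi_i)-1\le\xi_i\exp(\lambda_i)$. The product of the first $i$ factors of $G$ is at most $A_i$. Introducing the factors one at a time therefore gives
$$G\le A_j+\sum_{i>j}A_i\xi_i.$$
By (6) and the choice of $j$, we get $E[G\mathbf 1_{v\in S}]\le A_j+k$. On the other hand, Jensen's inequality and (6) give
$$E\,G\ge\exp(\lambda_{j+1}q_j/k)\ge3(A_j+k).$$
This contradicts (5). Hence $j=k$. ∎

The next argument adapts the chain-rule proof of Shearer's inequality to a set $S$ which may depend on the structure.

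**Corollary 5.1:** For every code $\kappa$ and every $n\ge1$, some $a\in\Lambda_n$ satisfies
$$\langle\kappa,U_a\rangle\ge\beta_r\ln|\Lambda_n|-n\ln2.$$
Consequently,
$$R_n^\circ\ge\beta_r\ln|\Lambda_{\le n}|-3n.\tag{7}$$

*Proof:* List the coloured subsets of $[n]$ in a fixed order. For $a\in\Lambda_n$, let $p_a(e)$ be the conditional probability that a uniformly random member of $\Lambda_n$ agrees with $a$ on $e$, given that it agrees with $a$ on all earlier sets. The weights $w_a(e)=-\ln p_a(e)$ are nonnegative and sum to $\ln|\Lambda_n|$.

Fix $S$ and $b$. Then
$$\frac1{|\Lambda_n|}\sum_{a\in\Lambda_n:\,a[S]=b}\exp(w_a[S])=\sum_{a\in\Lambda_n:\,a[S]=b}\ \prod_{e\not\subseteq S}p_a(e)\le1.$$
Indeed, $b$ prescribes the colours inside $S$, and the other colours can be summed out from last to first. Multiply by $\exp(-\kappa(b))$ and sum over $b$ and $S$. It follows that some $a\in\Lambda_n$ has
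$$\sum_S\exp\big(w_a[S]-\kappa(a[S])\big)\le2^n.$$
For this $a$, every $S$ satisfies $\kappa(a[S])\ge w_a[S]-n\ln2$. Theorem 5.1 now gives the first claim.

For (7), choose $k$ with $1\le k\le n$ and $|\Lambda_k|\ge|\Lambda_{\le n}|/(n+1)\ge2^{-n}|\Lambda_{\le n}|$. Apply the first claim to $k$ and subtract $H(U_a)\le n\ln2$. ∎

## VI. LONG RUNS

An *$(m,L,p)$-configuration* is a structure whose points consist of $m$ intervals, called *runs*, and at most $p$ further points. The runs must have length at least $L$ and lie in $m$ different blocks. Put $K=\ln(16r(4r+4)^2)$.

**Lemma 6.1:** Let $J\ge1$ be an integer. If $\Lambda$ contains an $(m,r4^J,p)$-configuration and $n\ge mr4^J+p$, then
$$R_n^\circ\ge m\ln J-K(m+p).$$

*Proof:* Draw $\mathbf j=(j_1,\dots,j_m)$ uniformly from $\{J+1,\dots,2J\}^m$. Obtain $a_{\mathbf j}\in\Lambda_{\le n}$ by shortening run $i$ to $L_i=r2^{j_i}$ points. The retained set is ample, so Lemmas 3.1(ii) and 3.2 give
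$$N(a_{\mathbf j})\ge\prod_i2^{j_i}.\tag{8}$$
Draw $Y$ from $U_{a_{\mathbf j}}$. For any code, the mean of $D(U_{a_{\mathbf j}}\|\kappa)$ is at least
$$H(Y)-H(Y|\mathbf j)=m\ln J-H(\mathbf j|Y).$$
It remains to bound $H(\mathbf j|Y)$.

Call the runs and the individual further points *cells*. There are $M\le m+p$ of them. For each $\mathbf j$ and $Y$, fix a copy $S$ of $Y$ in $a_{\mathbf j}$. The *trace* of a cell is its intersection with $S$. By Lemma 3.1(ii), every block of $Y$ is a union of traces. In each block of $Y$ which contains points of runs, choose one of these runs with largest $j_i$ and call it *leading*.

Let the *layout* $\pi$ record three things for each cell:

- the size of its trace, truncated at $r$;
- whether its trace begins a block of $Y$;
- whether it is a leading run.

There are at most $(4r+4)^M$ layouts. For a leading run $i$, let $y_i$ be the length of its block in $Y$, and let $\nu_i$ be the number of nonempty traces in that block. The $\nu_i$ are determined by $\pi$, and
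$$1\le y_i\le\nu_iL_i,\qquad\prod_i\nu_i\le2^M.$$

The layout and the $y_i$ determine $Y$. To see this, note first that they determine all block lengths of $Y$. Next, cutting each trace down to at most $r$ points gives an ample subset of $Y$. By Lemma 3.1(i), applied to the configuration, $\pi$ determines the structure on this subset. Lemma 3.1(iii) then recovers $Y$.

Put
$$Z=\prod_{i\text{ leading}}(\nu_iL_i/y_i)^{1/2}\prod_{i\text{ not leading}}J.$$
Sum over the layouts and the $y_i$, using (8), $J\le2^{j_i}$ and $\sum_{y=1}^x(x/y)^{1/2}\le2x$. This gives
$$E[Z\mid\mathbf j]\le(4r+4)^M(2r)^m2^M.\tag{9}$$

Given $Y$ and $\pi$, the value $j_i$ for a leading run is determined by the nonnegative integer
$$t_i=\lfloor\log_2(\nu_iL_i/y_i)\rfloor=j_i+\lfloor\log_2(\nu_ir/y_i)\rfloor.$$
Since $\sum_{t\ge0}2^{-t/2}<4$, we can encode $t_i$ with length $\ln4+\frac12t_i\ln2$. Each remaining $j_i$ can be encoded with length $\ln J$. Hence $H(\mathbf j|Y,\pi)\le m\ln4+E\ln Z$. Adding $H(\pi)\le M\ln(4r+4)$, and using Jensen's inequality with (9), we obtain $H(\mathbf j|Y)\le KM$. ∎

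**Lemma 6.2:** A class which is not thin contains an $(m,L,(r+1)m)$-configuration for all $m\ge1$ and $L\ge2$.

*Proof:* Take a member with very many disjoint boundary pairs $\{u_i,u_i+1\}$, numbered from left to right, and fix witnesses $z_i$. Let $\tau_i$ be the tuple listing $u_i$, $u_i+1$ and the points of $z_i$, padded to length $r+1$ by repeating $u_i$.

The *type* of a tuple of points records the order and equalities among its entries, and the colours of all sets of at most $r$ entries. There are finitely many types of each length. Apply Ramsey's theorem to $r$-sets of indices, and discard the last $r$ indices of the homogeneous set obtained. After renumbering, we have an arbitrarily long sequence with this property: for $q\le r$ and $i_1<\dots<i_q$, the type of the concatenation $\tau_{i_1}\cdots\tau_{i_q}$ depends only on $q$.

Take $m$ groups of $L$ consecutive indices, with one *marker* index between successive groups. Let $S$ consist of the points $u_i$ with $i$ in a group, and all entries of $\tau_h$ with $h$ a marker.

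Suppose that $i$ and $i+1$ belong to the same group. Every other point of $S$ is an entry of some $\tau_h$ with $h\ne i,i+1$, and such an $h$ lies on the same side of $i$ as of $i+1$. By the property for $q=2$, the entries of $\tau_h$ compare in the same way with $u_i$ and with $u_{i+1}$. So these two points are consecutive in $S$. A set of at most $r-1$ other points involves at most $r-1$ such indices $h$. By the property for $q\le r$, it cannot be a witness. Each group therefore forms a run within one block of the structure on $S$.

Successive runs are separated by a marker pair whose witness lies in $S$, so they lie in different blocks. The markers contribute at most $(r+1)m$ points. ∎

## VII. THE CLASSIFICATION

Let $J_r$ be the least integer with $\ln J_r\ge1+(r+2)K$, and put
$$n_r=r4^{J_r}+r+1,\qquad c_r=\frac{\beta_r}{1+6n_r}.$$

**Theorem 7.1:** Let $\Lambda$ be an infinite hereditary class of ordered structures of arity $r$, with finitely many colours.

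(i) If $\Lambda$ is thin, then $|\Lambda_{\le n}|=\Theta(n^d)$ for an integer $d\ge1$, and
$$R_{\min}(\Lambda_{\le n})=d\ln\ln n+O(1).$$
The implied constants may depend on $\Lambda$.

(ii) Otherwise $\ln\gamma\ge1/n_r$ and, for all $n\ge n_r$,
$$c_r\ln|\Lambda_{\le n}|\le R_n^\circ\le R_{\min}(\Lambda_{\le n})\le\ln|\Lambda_{\le n}|.$$

*Proof:* (i) By Proposition 3.2, only the lower bound on $R_{\min}$ remains. Take a member with $d$ very long blocks and cut its other blocks down to at most $r$ points. By Lemma 3.1(ii), this gives a $(d,L,rB)$-configuration for any $L$. For large $n$, apply Lemma 6.1 with $J=\lfloor\log_4((n-rB)/(dr))\rfloor$, and note that $\ln J=\ln\ln n+O(1)$.

(ii) Lemmas 6.1 and 6.2, with $J=J_r$ and $m=\lfloor n/n_r\rfloor$, give
$$R_n^\circ\ge\lfloor n/n_r\rfloor.\tag{10}$$
With (4), this shows that $\ln\gamma\ge1/n_r$. For $n\ge n_r$ it also gives $n\le2n_rR_n^\circ$. Inserting this in (7), we obtain $(1+6n_r)R_n^\circ\ge\beta_r\ln|\Lambda_{\le n}|$. The other inequalities are (4). ∎

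With one colour, $\Lambda$ is a chain, and (i) reduces to the $\ln\ln n$ behaviour of Ryabko's code.

**Theorem 7.2:** There is a constant $C_r$ such that every infinite hereditary class of ordered structures of arity $r$, with finitely many colours, satisfies
$$1+c_r\ln\gamma\ \le\ \rho\ \le\ \theta\ \le\ 1+C_r\ln\gamma.\tag{11}$$
If $|\Lambda_n|$ is bounded by a polynomial, then $\rho=1$. Otherwise $\rho\ge1+c_r$. Furthermore, the following are equivalent:

(a) $\Lambda$ is compressible;

(b) some code has mean length $O(1+H(P))$, uniformly for $P\in\mathcal P(\Lambda)$;

(c) the number of $a\in\Lambda$ with at most $k$ distinct substructures is bounded by a polynomial in $k$;

(d) $|\Lambda_n|$ grows at most exponentially.

*Proof:* A thin class has polynomial growth and $\gamma=\rho=\theta=1$, by Propositions 2.1 and 3.2.

Let $\Lambda$ not be thin. Then $\ln\gamma\ge1/n_r$, so the growth is not polynomial, and the bound of Proposition 3.1 is at most $1+C_r\ln\gamma$ for a suitable $C_r$.

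Suppose that (1) holds. Since $H(U_a)\le n$ for $a\in\Lambda_{\le n}$, we get $R_n^\circ\le(s-1)n+C$. By Theorem 7.1(ii) and (10),
$$s-1\ge\limsup_n R_n^\circ/n\ge\max\{c_r\ln\gamma,\ 1/n_r\}.$$
This proves (11), also when $\gamma=\infty$. It also shows that $\rho\ge1+c_r$.

Conditions (a) and (b) both amount to $\rho<\infty$, by Proposition 2.2. Condition (c) amounts to $\theta<\infty$, and (d) to $\gamma<\infty$. So (11) gives the equivalence. ∎

We combine this with two known enumeration theorems. Marcus and Tardos [17] proved that the permutations avoiding any fixed pattern have at most exponential growth. Bonnet et al. [18, Theorem 1] proved that a hereditary class of ordered graphs has at most exponential growth if and only if it has bounded twin-width.

**Corollary 7.1:** Order the finite permutations by pattern containment. A single sequence of block codes attains the entropy rate of every stationary source whose marginal lies in the order model, has finite entropy, and vanishes on at least one permutation. If the last condition is dropped, no such codes exist, even for memoryless sources.

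*Proof:* If $P(\sigma)=0$, then $P$ is supported on the permutations avoiding $\sigma$. This set is finite, or is a class with $\gamma<\infty$. So some code $\kappa_\sigma$ has finite mean length for all such $P$ of finite entropy. Mix these countably many codes and apply the construction in the proof of Proposition 2.2. The class of all permutations has $\gamma=\infty$, which gives the second claim. ∎

**Corollary 7.2:** An infinite hereditary class of ordered graphs is compressible if and only if it has bounded twin-width.

*Proof:* Combine [18] with the equivalence of (a) and (d). ∎

The implication from (d) to (c) also strengthens the Marcus–Tardos theorem, which it takes as input. Among the $\sigma$-avoiding permutations *of all lengths*, only $O(k^s)$ contain at most $k$ distinct patterns, where $s$ depends on $\sigma$. Taking $k=2^n$ gives back the exponential bound.

## VIII. DISCUSSION

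The code (3) remains useful when $\gamma=\infty$. Put $h=2+\ln N(a)$. By Lemma 3.2, its length is $O(h\ln h)$ on permutations and $O(h^2)$ on ordered graphs. By Corollary 5.1, these orders cannot be improved, even for the mean length under $U_a$.

The growth criterion depends on the substructure order. Binary words under the *prefix* order also grow exponentially, but they have $\rho=\infty$. Indeed, $H(U_a)=\ln(n+1)$ for a word $a$ of length $n$, whereas the average of these $U_a$ has entropy at least $(n/2)\ln2$.

Our constants are far from sharp, and we do not know the exact value of $\rho$ for binary words under the subsequence order. We also do not know whether Theorem 5.1 holds with $\beta_r=2^{-r}$. That value would be best possible, as a word with distinct letters shows. The proof of Theorem 5.1 applies equally to structures without a linear order, counted up to isomorphism. Lemma 3.2 does use the order, and the classification of hereditary classes of unlabelled graphs is left open.
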